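# Spare evaluations for gradient estimation when the kurtosis of the noise is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finite difference and Design of Experiments schemes, the variance of the squared error of a gradient estimate grows with the fourth moment of the noise. We ask how many evaluations beyond the minimum $n+1$ are needed to remove this dependence. We consider functions of $n$ variables with a Lipschitz gradient, i.i.d. errors with mean zero and bounded variance, and schemes that are equivariant under the addition of affine functions. The benchmark is the smallest worst-case mean squared error that the same type of scheme attains under normal noise with about $n$ evaluations. The goal is to keep both the mean and the standard deviation of the squared error within a fixed, sufficiently large multiple of this benchmark. We prove that the number of spare evaluations needed is of exact order $\sqrt n$ if the points are fixed, $\log n$ if they may be random, and $\log\log n$ if they may be chosen sequentially.

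**Key words:** finite differences, gradient estimation, heavy tails, noisy functions, sequential design

## 1 Introduction

Let $\mathcal F$ be the class of functions $f:\mathbb R^n\to\mathbb R$ whose gradient is Lipschitz with constant $D_2$ in the Euclidean norm. We want to estimate $\beta=\nabla f(0)$. An evaluation at $x$ returns

$$g(x)=f(x)+\varepsilon, \tag{1}$$

with a new error each time. The errors are i.i.d. with mean zero and variance at most $\sigma^2$. The constants $D_2$ and $\sigma$ are known, but nothing else is known about the law of the errors.

Brekelmans, Driessen, Hamers and den Hertog [2] compare five schemes by both the mean and the variance of $\mathrm{err}=\|\hat\beta-\beta\|^2$. They suggest the mean plus a multiple of the standard deviation as a criterion. Up to a factor $\sqrt2$, the worst case of mean plus standard deviation equals

$$R=\sup\sqrt{(E\,\mathrm{err})^2+\mathrm{VAR}(\mathrm{err})}=\sup\big(E\|\hat\beta-\beta\|^4\big)^{1/2}, \tag{2}$$

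where the supremum is over $f\in\mathcal F$ and all admissible error laws. Every variance formula in [2] contains the fourth moment $M_4$ of the errors, which is not bounded in terms of $\sigma$. Hence $R=\infty$ for all five schemes.

Taking the median of three replicates at each point makes $R$ finite, but triples the cost. We ask whether this is necessary. Write the number of evaluations as $N=n+1+k$, and call $k$ the number of *spare* evaluations. Forward differencing has $k=0$ and Plackett-Burman designs have $k\le3$. How large must $k$ be before an unknown $M_4$ does no more than constant-factor harm?

We distinguish three types of schemes.

- A *fixed* scheme uses predetermined points and no randomization.
- A *randomized* scheme draws its points using a random seed, before any evaluation.
- A *sequential* scheme may use a seed and all earlier outcomes to choose the next point.

Throughout, schemes are required to be *equivariant*: if the values of an affine function $\ell$ are added to the data, the points do not change and $\nabla\ell$ is added to the estimate. This is the usual requirement in robust regression, and the schemes of [2] satisfy it. Otherwise the estimator may be any measurable function, and the points may lie anywhere in $\mathbb R^n$.

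As a yardstick, let $G\le R$ be the supremum of $E\,\mathrm{err}$ over $\mathcal F$ when the errors are *normal* with variance at most $\sigma^2$. If $k$ is at most a small fraction of $n$, the best $G$ has order $n\sigma D_2$ for fixed schemes and $\sqrt n\,\sigma D_2$ for the other two types. We prove that, for large $n$, bringing $R$ within a sufficiently large constant factor of these levels takes a number of spare evaluations of exact order

$$\sqrt n\ \ \text{(fixed)},\qquad \log n\ \ \text{(randomized)},\qquad \log\log n\ \ \text{(sequential)}.$$

The reason so few suffice is that $M_4$ enters only through the single largest error. That error need only be located when it exceeds about $\sqrt n\,\sigma$. Fixed schemes pay more because the curvature of $f$ can be arranged to imitate such an outlier.

Earlier work on heavy-tailed noise uses much more redundancy. In derivative-free optimization, medians and other robust averages of repeated samples are studied in [11] and [13]. The guarantees for heavy-tailed regression in [1] and [8] concern sample sizes that exceed the dimension by at least a constant factor. The minimax analysis of finite differences in [12] treats only the mean of the squared error. Differencing along a random orthonormal frame, and the resulting gain in dimension, are known [6, 14]. We claim no novelty for the normal-noise levels, and derive them because our proofs need the same arguments. We know of no earlier bounds on $k$ for criterion (2).

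Several of our tools come from coding and sparse recovery. Recovering errors from residuals is the viewpoint of [3]. Row and column checks appear in [9], medians of signed sums in [4], and location by an error-correcting code in [7]. For exact linear measurements of a vector, finding one dominant entry takes order $\log n$ nonadaptive measurements [7, 15] and order $\log\log n$ adaptive ones [10, 16]. Our sequential search is adapted from [10], and the last step of our lower bound follows the ideas of [15, 16].

These results do not apply directly. Here every check is itself a heavy-tailed evaluation with a lack of fit, a fourth moment must be controlled, and a scheme may choose arbitrary step sizes. The threshold $\sqrt n$ comes from the lack of fit.

Section 2 constructs a scheme of each type, and Section 3 proves matching lower bounds. Section 4 compares the three types and Section 5 concludes.

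We write $c,C$ for positive absolute constants that may change from line to line, and assume that $n$ exceeds an absolute constant. In all proofs we take $\sigma=D_2=1$. This is achieved by passing to $f(x\sqrt{\sigma/D_2})/\sigma$, which divides err by $\sigma D_2$.

## 2 Gradient estimation using check evaluations

### 2.1 Checked forward differencing

We start with three inequalities that involve only second moments of individual errors. For real numbers $z_b$, with $a$ an index of largest modulus,

$$\Big(\sum_{b\ne a}z_b^2\Big)^2\le\sum_{b\ne b'}z_b^2z_{b'}^2,\qquad \mathrm{med}(|z_1|,|z_2|,|z_3|)^4\le z_1^2z_2^2+z_1^2z_3^2+z_2^2z_3^2. \tag{3}$$

The first follows by expanding the square and using $z_b^4\le z_b^2z_a^2$. The second is immediate. The third is the following lemma.

**Lemma 1** *Let $\xi_b$ be finitely many independent centered random vectors, and let $S=\sum_bE\|\xi_b\|^2<\infty$. Then*
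$$E\min_a\Big\|\sum_{b\ne a}\xi_b\Big\|^4\le20S^2.$$

**Proof.** Let $a$ maximize $\|\xi_a\|$, and put $O_b=\sum_{b'\ne b}\xi_b^T\xi_{b'}$. Then
$$\Big\|\sum_{b\ne a}\xi_b\Big\|^2=\sum_{b\ne a}\|\xi_b\|^2+\sum_bO_b-2O_a.$$
By (3), the first term has $L^2$ norm at most $S$. Inner products belonging to different unordered pairs are uncorrelated. Hence $E(\sum_bO_b)^2\le2S^2$ and $EO_a^2\le\sum_bEO_b^2\le S^2$. Finally, $(1+\sqrt2+2)^2<20$. ■

Our three schemes share their first steps. For the fixed scheme take $U=I$ and $h=1$. For the other two, let $U$ be a uniformly random orthogonal matrix and take $h=n^{1/4}$.

Write $r(x)=f(x)-f(0)-\beta^Tx$, so that $\|\nabla r(x)\|\le\|x\|$. Let $\bar r=0$ in the fixed case, and otherwise let $\bar r$ be the mean of $r$ over the sphere of radius $h$. For a unit vector $u$ put $\rho(u)=r(hUu)-\bar r$.

In the fixed case $|\rho(u)|\le1/2$. In the random case, $u\mapsto r(hu)$ is $\sqrt n$-Lipschitz on the unit sphere. An $L$-Lipschitz function on that sphere deviates from its mean by $t$ or more with probability at most $2e^{-cnt^2/L^2}$ [17, Theorem 5.1.4]. So in both cases $E\rho(u)^4\le C$.

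Six evaluations are spent on the intercept:
$$\hat a=\operatorname*{med}_{i=1,2,3}\ \tfrac12\big(g(hUe_i)+g(-hUe_i)\big).$$
Its error $\eta_0=\hat a-f(0)-\bar r$ is bounded in modulus by the median modulus of three independent averaged errors, plus $\max_{i\le3}|\rho(\pm e_i)|$. By (3), $E\eta_0^4\le C$.

Each further evaluation is a *probe* in a unit direction $u$:
$$Y(u)=g(hUu)-\hat a=\theta^Tu+\eta,\qquad\theta=hU^T\beta,\qquad\eta=\varepsilon+\rho(u)-\eta_0.$$
Consider two different probes whose directions are chosen independently of $U$ and of the errors. Their terms $\varepsilon$ are independent of each other and of the terms $\rho(u)-\eta_0$. Hence, conditionally on the directions,

$$E[\eta^2\eta'^2]\le C. \tag{4}$$

We first probe $e_1,\dots,e_n$, which gives a vector $Y=\theta+\eta$. From now on $\eta=(\eta_1,\dots,\eta_n)$ denotes the errors of these probes. A *check* with weight vector $w\in\mathbb R^n$ uses one more probe, with error $\eta(w)$, to form

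$$Z(w)=w^TY-\|w\|\,Y(w/\|w\|)=w^T\eta-\|w\|\,\eta(w). \tag{5}$$

If $w=0$, we make a dummy probe and put $Z(w)=0$.

From the checks we will compute an index $\hat j$ and a correction $\hat\eta$, and output $\hat\beta=h^{-1}U(Y-\hat\eta e_{\hat j})$. Adding an affine function to $f$ leaves all checks unchanged, so the schemes are equivariant. Since $\|\hat\beta-\beta\|=\|\eta-\hat\eta e_{\hat j}\|/h$, the inequality

$$E\|\eta-\hat\eta e_{\hat j}\|^4\le Cn^2 \tag{6}$$

implies $R\le Cn/h^2$. With $L$ checks, the number of spare evaluations is $k=L+5$.

### 2.2 A fixed scheme

Let $m=\lceil\sqrt n\,\rceil$, and place the indices $1,\dots,n$ in distinct cells $(a,b)$ of $\mathbb Z_m^2$. A *line* is the set of indices on which one of $a$, $b$, $a+b$ takes a given value. Each index lies on three lines, and two indices share at most one line.

For each of the $3m$ lines $S$ we compute $Z_S=Z(\sum_{j\in S}e_j)$. Let $\hat\eta_j$ be the median of the three checks through $j$. Choose $\hat j$ to maximize $|\hat\eta_j|$, and put $\hat\eta=\hat\eta_{\hat j}$.

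**Theorem 1** *This fixed scheme has $k=3\lceil\sqrt n\,\rceil+5$ and $R\le Cn\sigma D_2$.*

**Proof.** Put $\Delta=\frac12+|\eta_0|$. Let $\varepsilon_j$ and $\varepsilon_S$ be the evaluation errors of probe $j$ and of check $S$. Then $|\eta_j-\varepsilon_j|\le\Delta$, and $Z_S$ differs from $\sum_{j\in S}\varepsilon_j-\sqrt{|S|}\,\varepsilon_S$ by at most $2m\Delta$.

Consider the vector with coordinates $\varepsilon_j$, for all $j$, and $\sum_{j\in S}\varepsilon_j-\sqrt{|S|}\,\varepsilon_S$, for all $S$. It is a sum of independent centered vectors, one for each evaluation. Their second moments add up to at most $4n+3n$. Delete the summand whose removal leaves the smallest norm, and let $\Lambda$ be that norm plus $2m\Delta$. By Lemma 1, $E\Lambda^4\le Cn^2$.

We claim that some vector $v$ with at most one nonzero entry satisfies
$$\|\eta-v\|\le\Lambda,\qquad|\hat\eta_i-v_i|\le\Lambda\quad\text{for all }i.$$
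If the deleted summand belongs to a check, all other checks are at most $\Lambda$ in modulus, and $v=0$ works. If it belongs to probe $j$, take $v=\varepsilon_je_j$. The checks through $j$ are then within $\Lambda$ of $\varepsilon_j$, and the remaining checks are within $\Lambda$ of zero. Every $i\ne j$ lies on two lines that avoid $j$, which proves the claim.

If $v$ is supported on $\hat j$, then $\|v-\hat\eta e_{\hat j}\|\le\Lambda$. Otherwise $|\hat\eta|\le\Lambda$, and the maximality of $|\hat\eta|$ gives $\|v\|\le2\Lambda$. In both cases $\|\eta-\hat\eta e_{\hat j}\|\le4\Lambda$, which proves (6). ■

### 2.3 A randomized scheme

With random signs, three checks suffice for the correction once an index $\hat j$ has been chosen. Draw new independent uniform vectors $s^1,s^2,s^3\in\{-1,1\}^n$ and put

$$\hat\eta=\operatorname*{med}_{p=1,2,3}\ s^p_{\hat j}\,Z(s^p). \tag{7}$$

**Lemma 2** *Suppose that there are random variables $T_j\ge0$ with $E[\eta_j^2T_j]\le Cn$, such that $\hat j\ne j$ implies $\eta_j^2\le T_j$. Then the correction (7) satisfies (6).*

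**Proof.** Put $W=\sum_{i\ne\hat j}\eta_i^2$. Expanding the square gives
$$W^2\le\sum_{i\ne j}\eta_i^2\eta_j^2+\sum_j\eta_j^4\,1\{\hat j\ne j\}\le\sum_{i\ne j}\eta_i^2\eta_j^2+\sum_j\eta_j^2T_j.$$
By (4), $EW^2\le Cn^2$. Next, (5) gives
$$|\hat\eta-\eta_{\hat j}|\le\max_p\Big|\sum_{i\ne\hat j}s^p_i\eta_i\Big|+\sqrt n\,\operatorname*{med}_p|\eta(s^p)|.$$
Given $\eta$ and $\hat j$, each signed sum has fourth moment at most $3W^2$. The median has fourth moment at most $C$, by (3) and (4). Since $\|\eta-\hat\eta e_{\hat j}\|^2=W+(\hat\eta-\eta_{\hat j})^2$, inequality (6) follows. ■

To find $\hat j$ we use the following *test*. Take a codebook of unit vectors in $\mathbb R^L$ in which different words satisfy $|c^Tc'|\le\cos\alpha$, where $0<\alpha\le\pi/2$. Assign a word $c_i$ to each index $i$ of a set $S$. Draw independent random signs $s_i$, and make the $L$ checks with weights
$$w_p=\sum_{i\in S}s_ic_{ip}e_i,\qquad p=1,\dots,L.$$
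Collect the outcomes in $Z\in\mathbb R^L$, and return a word $c$ that maximizes $|c^TZ|$.

For $j\in S$ we have $Z=s_j\eta_jc_j+\Gamma_j$, where
$$\Gamma_j=\sum_{i\in S\setminus\{j\}}s_i\eta_ic_i-\big(\|w_p\|\,\eta(w_p)\big)_{p\le L}.$$
If $\|\Gamma_j\|<|\eta_j|\sin(\alpha/2)$, then $Z$ makes an angle less than $\alpha/2$ with the line through $c_j$, so the test returns $c_j$.

Suppose that $S$ and the assignment of words are independent of $U$, the errors and the signs, and condition on them. Averaging over the signs, and using (4) and $\sum_p\|w_p\|^2=|S|$, we obtain

$$E\big[\eta_j^2\|\Gamma_j\|^2\big]\le C|S|. \tag{8}$$

**Theorem 2** *There is a randomized scheme with $k=\lceil16\log n\rceil+8$ and $R\le C\sqrt n\,\sigma D_2$.*

**Proof.** Let $L=\lceil16\log n\rceil$. For independent uniform words in $\{\pm L^{-1/2}\}^L$, Hoeffding's inequality gives $\Pr(|c^Tc'|>1/2)\le2n^{-2}$. So there is a codebook of $n$ words with $\alpha=\pi/3$. Apply one test to $S=\{1,\dots,n\}$, with a different word for each index, and let $\hat j$ be the owner of the returned word. By (8), Lemma 2 applies with $T_j=4\|\Gamma_j\|^2$. ■

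### 2.4 A sequential scheme

As the set of candidates shrinks, the interference (8) decreases, so later tests can extract more bits.

Let $m_*=\lceil\log_2n\rceil$, and give the indices distinct labels in $\{0,1\}^{m_*}$, uniformly at random. Define
$$m_0=0,\qquad m_{t+1}=\min\{m_*,\ m_t+1+\lfloor m_t/4\rfloor\},\qquad q_t=2^{m_{t+1}-m_t}.$$

At the start of round $t$, the first $m_t$ bits have been decoded. Let $S$ be the set of indices whose labels start with these bits. We apply a test with $L=2$ and the codebook $(\cos(\pi a/q_t),\sin(\pi a/q_t))$, $0\le a<q_t$. The word of an index encodes the next $m_{t+1}-m_t$ bits of its label.

When all $m_*$ bits are decoded, $\hat j$ is the index with that label, or $1$ if there is none. We then apply (7).

**Theorem 3** *This sequential scheme has $k\le C\log\log n$ and $R\le C\sqrt n\,\sigma D_2$.*

**Proof.** Since $m_t\ge\min\{m_*,(5/4)^{t-1}\}$ for $t\ge1$, there are $O(\log\log n)$ rounds of two checks each.

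Fix $j$, and let $S_t(j)$ be the set of indices that share their first $m_t$ bits with $j$. Let $\Gamma_{t,j}$ be the interference that would occur in round $t$ if $S_t(j)$ were tested, with the signs and evaluation errors of that round. The set $S_t(j)$ and its words depend only on the labels, so (8) applies. Moreover,
$$E|S_t(j)|\le1+n2^{-m_t}\le3n2^{-m_t}.$$

If $\hat j\ne j$, consider the first round $t$ that returns bits different from those of $j$. In that round the tested set is $S_t(j)$. Because $\sin(\pi/(2q_t))\ge1/q_t$, we have $\eta_j^2\le q_t^2\|\Gamma_{t,j}\|^2$.

We may therefore take $T_j=\sum_tq_t^2\|\Gamma_{t,j}\|^2$ in Lemma 2. Indeed, $q_t^2\le4\cdot2^{m_t/2}$ and the $m_t$ are strictly increasing, so
$$E[\eta_j^2T_j]\le Cn\sum_t2^{-m_t/2}\le Cn.\qquad■$$

## 3 Lower bounds on the number of spare evaluations

Throughout this section $k\le c_0n$, where $c_0$ is a sufficiently small absolute constant. We may assume that the quantity being bounded is finite.

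### 3.1 Residuals of an equivariant scheme

Let $\omega$ be the seed, $x_1,\dots,x_N$ the points, and $y$ the data. The points affinely span $\mathbb R^n$. Otherwise a nonconstant affine function would vanish on all of them, contradicting equivariance. Hence the residual space
$$V=\Big\{v\in\mathbb R^N:\ \sum_tv_t\ell(x_t)=0\ \text{ for all affine }\ell\Big\}$$
has dimension $k$. Let $P$ be the orthogonal projection onto $V$. Let $By$ be the slope of the least squares affine fit to $y$, and let $b_j$ be the columns of $B$. Note that $BP=0$.

At exactly $k$ steps $t$, the point $x_t$ lies in the affine hull of its predecessors. At the $i$-th such step, let $w_i$ be the unit vector in $V$ that is supported on the first $t$ coordinates, is orthogonal to $w_1,\dots,w_{i-1}$, and has a positive $t$-th entry. It is determined by $x_1,\dots,x_t$.

Suppose that two data vectors have the same first $t$ points and the same values $w_i^Ty$ up to step $t$. On the first $t$ coordinates they then differ by the values of an affine function. By equivariance they lead to the same next point. If $t=N$, they lead to the same value of $\hat\beta-By$.

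Now fix $f$, let $\varepsilon$ be the vector of all errors, and put $\zeta_i=w_i^T\varepsilon$. Since $w_i^Ty=\zeta_i+\sum_tw_{it}f(x_t)$, induction gives two facts.

- The vector $w_i$ is a function of $\omega,\zeta_1,\dots,\zeta_{i-1}$. For a scheme that is not sequential, it is a function of $\omega$ alone.
- All points, and the vector $\phi=\hat\beta-\beta-B\varepsilon$, are functions of $\omega$ and $\zeta=(\zeta_1,\dots,\zeta_k)$.

Suppose that $\varepsilon\sim N(\mu,\sigma_0^2I)$. We condition successively on the coordinates along the orthonormal vectors $w_i$. Given $\omega$ and its predecessors, $\zeta_i$ has law $N(w_i^T\mu,\sigma_0^2)$. Given $\omega$ and $\zeta$,

$$\hat\beta-\beta\sim N(B\mu+\phi,\ \sigma_0^2BB^T). \tag{9}$$

In particular,

$$G\ge\sigma_0^2\,E\sum_j\|b_j\|^2\qquad(\mu=0,\ \sigma_0\le1). \tag{10}$$

Call $j$ *regular* if $P_{jj}\le1/16$. Since $P$ has trace $k$, at most $16k$ indices are not regular. The least squares fit to $e_j$ takes the value $\delta_{ij}-P_{ij}$ at $x_i$. For regular $j$ and $i\ne j$ we have $|P_{ij}|\le1/4$, so
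$$b_j^T(x_j-x_i)=1-P_{jj}+P_{ij}\ge1/2.$$
Consequently, for $i\ne j$,

$$\|b_j\|\,\|x_j-x_i\|\ge\tfrac12\ \ (j\text{ regular}),\qquad\|b_j-b_i\|\,\|x_j-x_i\|\ge1\ \ (i,j\text{ regular}). \tag{11}$$

### 3.2 Fixed schemes

**Theorem 4** *Every equivariant fixed scheme with $1\le k\le c_0n$ satisfies*
$$G\ge c\,n\sigma D_2,\qquad R\ge c\,\big(\sqrt n/k\big)^{1/3}\,n\sigma D_2.$$

**Proof.** Let $x_{j'}$ be a nearest other design point to $x_j$, and put $d_j=\|x_j-x_{j'}\|$. By (11), $d_j>0$ for regular $j$. The open balls with centers $x_j$ and radii $d_j/2$ are disjoint. Let $I$ be the set of regular indices whose ball does not contain the origin. Then $|I|\ge n/2$.

For $j\in I$ define
$$\varphi_j(x)=\big(1-4\|x-x_j\|^2/d_j^2\big)_+^2.$$
We have $\varphi_j(x_i)=\delta_{ij}$ and $\nabla\varphi_j(0)=0$, and $\nabla\varphi_j$ is Lipschitz with constant $32/d_j^2$. Hence

$$\ell+\sum_{j\in I}r_j\varphi_j\in\mathcal F\quad\text{whenever $\ell$ is affine and }|r_j|\le d_j^2/32. \tag{12}$$

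Order $I$ by increasing $d_j$, and split it into consecutive parts $I_1,I_2,I_3$, each of size at least $n/7$. Let $d_-$ and $d_+$ be the smallest and largest values of $d_j$ on $I_2$.

*Step 1: the distances cannot be small.* Applying (10) and (11) to $I_1$ gives

$$G\ge cn/d_-^2. \tag{13}$$

*Step 2: the distances cannot be large.* Choose $H\subset I_3$, of size $m\ge|I_3|/4$, such that $j'\notin H$ for all $j\in H$. To see that $H$ exists, select each index with probability $1/2$, and keep those selected $j\in I_3$ for which $j'$ is not selected. Put
$$u_j=(x_j-x_{j'})/d_j,\qquad W=\{(d_jv_j)_{j\in H}:v\in V\}.$$

Let $t\in[-1,1]^H$ be orthogonal to $W$. Define $r_j=d_+d_jt_j/32$ on $H$ and $r_j=0$ elsewhere. Then $r\perp V$, so $r_i=\ell(x_i)$ for some affine $\ell$. By (12), the functions $\pm(\ell-\sum_jr_j\varphi_j)$ belong to $\mathcal F$. Both vanish on the design, so $\|\nabla\ell\|^2\le G$.

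Also $u_j^T\nabla\ell=d_+t_j/32$ for $j\in H$. For a sign vector $s\in\{-1,1\}^H$, maximizing $s^Tt$ over the admissible $t$ and using linear programming duality gives

$$\frac{d_+}{32}\min_{w\in W}\|s-w\|_1\le\sqrt G\,\Big\|\sum_{j\in H}s_ju_j\Big\|. \tag{14}$$

Take $s$ uniformly at random. The right side of (14) has mean at most $\sqrt{Gm}$.

Since $\dim W\le k$, the family of sets $\{j:w_j>0\}$, $w\in W$, has VC dimension at most $k$. By Sauer's lemma it has at most $(em/k)^k$ members. The set $\{j:s_j>0\}$ differs from any given set in at least $m/4$ places, except with probability $e^{-m/8}$. Each such place contributes at least $1$ to $\|s-w\|_1$. For small $c_0$, the minimum in (14) is therefore at least $m/4$ with probability at least $1/2$. Thus

$$G\ge cn\,d_+^2. \tag{15}$$

Multiplying (13) and (15) proves the first assertion. With $K=R/n$, we also obtain

$$K\ge c,\qquad d_-^2\ge c/K,\qquad d_+^2\le CK. \tag{16}$$

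*Step 3: curvature can imitate an outlier.* Now let $m=|I_2|$, and let $W$ be the restriction of $V$ to the coordinates in $I_2$, with the $\ell_1$ norm. By Auerbach's lemma, $W$ has a basis of unit vectors $a^p$ such that every $a\in W$ has coefficients of modulus at most $\|a\|_1$. (Such bases are used in this way for $\ell_1$ regression in [5].) It follows that
$$|a_j|\le\gamma_j\|a\|_1,\qquad\text{where }\gamma_j=\sum_p|a^p_j|\ \text{ and }\ \sum_j\gamma_j\le k.$$
At least $m/2$ indices $j\in I_2$ satisfy $\gamma_j\le2k/m$. Call these *exposed*, and put
$$\tau=d_-^2/32,\qquad M=\tau m/(2k).$$

For an exposed $j$, the functional $a\mapsto Ma_j$ has norm at most $\tau$ on $W$. By the Hahn-Banach theorem there is a vector $r$, supported on $I_2$, with $\|r\|_\infty\le\tau$ and $Me_j-r\perp V$. Let $\ell$ be the affine function with values $Me_j-r$ on the design. By (12),
$$f_j=\ell+\sum_ir_i\varphi_i\in\mathcal F,\qquad f_j(x_i)=M\delta_{ij}.$$
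Since $M\ge4\tau$ for small $c_0$, comparing $\ell$ at $x_j$ and $x_{j'}$ gives
$$\|\nabla f_j(0)\|\ge(M-2\tau)/d_j\ge M/(2d_+).$$

Suppose that $M^2\ge\max\{N,16Rd_+^2\}$. The function $f_j$ without noise produces the data $Me_j$. The estimate for these data is thus within $\sqrt R\le M/(4d_+)$ of $\nabla f_j(0)$, so it has norm at least $M/(4d_+)$.

Now take $f=0$, with errors equal to $\pm M$ with probability $1/(2M^2)$ each and equal to zero otherwise. Each data vector $Me_j$ then has probability at least $1/(6M^2)$. Summing over the exposed indices gives
$$R^2\ge\frac m2\cdot\frac1{6M^2}\Big(\frac M{4d_+}\Big)^4.$$
By (16), this implies $M^2\le CK^4n$. If instead $M^2<\max\{N,16Rd_+^2\}$, the same bound follows directly from (16).

On the other hand, (16) gives $M\ge cn/(Kk)$. Hence $K^6\ge cn/k^2$. ■

### 3.3 Randomized and sequential schemes

We first show that an accurate scheme cannot place most of its points far from the origin.

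**Lemma 3** *Let $h=320\sqrt G$, and let the errors be $N(0,1/2)$. For some $f\in\mathcal F$, with probability at least $0.9$, more than $n/2$ evaluations are made at points with $\|x_t\|<h$.*

**Proof.** By (10), $h>0$. Consider
$$f_\theta(x)=\theta^Tx\,\big(1-\|x\|^2/h^2\big)_+^2.$$
Its gradient at the origin is $\theta$. At $\|x\|=uh$ with $u<1$, its Hessian has norm at most $(12u-4u^3)\|\theta\|/h\le8\|\theta\|/h$. With $\gamma=h/16$, we thus have $f_\theta\in\mathcal F$ whenever $\|\theta\|\le2\gamma$.

Draw $\theta\sim N(0,\gamma^2I/n)$. Let $A$ be the event that at most $n/2$ points satisfy $\|x_t\|<h$. Condition on the seed, the errors and the data. The data reveal only $\theta^Tx_t$ for these inner points. So the component $\theta^\perp$ orthogonal to their span is still centered normal, with variance $\gamma^2/n$ in each direction of that complement.

On $A$ the complement has dimension at least $n/2$. For large $n$, we then have $\|\theta^\perp\|\ge\gamma/2$ with conditional probability at least $0.9$. By the symmetry of $\theta^\perp$, we have $\|\hat\beta-\theta\|\ge\gamma/2$ with conditional probability at least $0.45$.

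For $\|\theta\|\le2\gamma$, Markov's inequality bounds the probability of this last event by $4G/\gamma^2=0.01$. Also $\Pr(\|\theta\|>2\gamma)\le0.01$. Hence $0.45\Pr(A)\le0.02$, and some $\theta$ with $\|\theta\|\le2\gamma$ has $\Pr(A\mid\theta)\le0.1$. ■

**Theorem 5** *Let $1\le k\le c_0n$. Every equivariant sequential scheme satisfies*
$$G\ge c\sqrt n\,\sigma D_2,\qquad R\ge c\,n^{c(2/3)^k}\sqrt n\,\sigma D_2.$$
*Every equivariant randomized scheme satisfies in addition*
$$R\ge c\,n^{c/k}\sqrt n\,\sigma D_2.$$

**Proof.** Fix $f$ and $h$ as in Lemma 3. By (11), regular indices $i\ne j$ whose points have norm less than $h$ satisfy

$$\|b_i-b_j\|\ge1/(2h). \tag{17}$$

At most one such index has $\|b_j\|<1/(4h)$. So (10) and Lemma 3 give $G\ge cn/h^2$, that is, $G\ge c\sqrt n$.

*Step 1: an accurate scheme locates an outlier.* Let $\kappa\ge1$ and $M^2=\kappa N$. Take errors $\xi_t+o_t$, where $\xi_t\sim N(0,1/2)$. The independent term $o_t$ equals $\pm M$ with probability $1/(4M^2)$ each, and is zero otherwise. These errors have variance one.

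With probability at least $1/(8\kappa)$, exactly one $o_t$ is nonzero and it equals $M$. Write $\mathbb P$ and $\mathbb E$ for probability and expectation given this event. Under $\mathbb P$ we have $\varepsilon=\xi+Me_J$, with $J$ uniform and independent of $\xi$ and $\omega$.

The point $x_J$ is chosen before the outlier occurs, so it is the same as under the errors $\xi$. Lemma 3 therefore gives
$$\mathbb P(\|x_J\|<h)\ge0.45n/N\ge0.4.$$

Define the list
$$\mathcal L=\{j:\ \|x_j\|<h,\ \|Mb_j+\phi\|<M/(4h)\}.$$
It is a function of $\omega$ and $\zeta$. By (17) it contains at most one regular index, so $|\mathcal L|\le16k+1$.

Suppose that $\mathbb P(J\in\mathcal L)\le0.3$. With probability at least $0.1$, the conditional mean $Mb_J+\phi$ in (9) then has norm at least $M/(4h)$. Jensen's inequality gives
$$R^2\ge\frac1{80\kappa}\Big(\frac M{4h}\Big)^4.$$
Since $h^2\le CR$, we conclude that

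$$\mathbb P(J\in\mathcal L)\le0.3\quad\text{implies}\quad R\ge c\,\kappa^{1/4}\sqrt n. \tag{18}$$

*Step 2: few residuals cannot locate it.* Let $Q$ be a reference law under which $\omega$ has its own distribution and, independently, the $\zeta_i$ are independent $N(0,a_i^2/2)$. The $a_i$ are chosen below.

Given $J=j$ and the past, $\zeta_i$ has law $N(Mw_{ij},1/2)$. For every $j$, the density of $(\omega,\zeta_1,\dots,\zeta_i)$ given $J=j$, relative to $Q$, is therefore at most

$$\prod_{p\le i}a_p\exp(\zeta_p^2/a_p^2). \tag{19}$$

Suppose that the product (19), with $i=k$, is at most $L$ on an event of $\mathbb P$-probability at least $0.9$. Then

$$\mathbb P(J\in\mathcal L)\le0.1+\frac LN\,E_Q|\mathcal L|\le0.1+\frac{L(16k+1)}N. \tag{20}$$

For a randomized scheme, $w_i$ is independent of $J$, so $\mathbb E\zeta_i^2=\frac12+\kappa\le2\kappa$. Take $a_i^2=20\kappa$. By Markov's inequality, $\sum_i\zeta_i^2\le20\kappa k$ with probability at least $0.9$. So we may take $L=(e\sqrt{20\kappa})^k$.

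For a sequential scheme, define recursively
$$L_0=1,\qquad a_i^2=20\cdot2^i\kappa L_{i-1},\qquad L_i=e\,a_iL_{i-1}.$$
Let $A_i$ be the event that $\zeta_p^2\le a_p^2$ for all $p\le i$. On $A_i$, the product (19) is at most $L_i$. Since $w_i$ is a unit vector determined by the past,
$$\mathbb E\big[\zeta_i^2\,1_{A_{i-1}}\big]\le\frac12+\frac{M^2L_{i-1}}N\,E_Q\sum_jw_{ij}^2\le2\kappa L_{i-1}.$$
Thus $\mathbb P(A_{i-1}\setminus A_i)\le2^{-i}/10$, and $\mathbb P(A_k)\ge0.9$. We may take $L=L_k$, which is determined by
$$\log L_i=\tfrac32\log L_{i-1}+1+\tfrac12\log(20\cdot2^i\kappa).$$

In both cases
$$\log L\le C_1\psi\log(e\kappa)$$
for an absolute constant $C_1\ge1$. Here $\psi=k$ for randomized schemes and $\psi=(3/2)^k$ for sequential ones.

Choose $\kappa$ so that $e\kappa=n^{1/(2C_1\psi)}$. If $\kappa\ge1$, then $L\le\sqrt n$ and $k\le\psi\le\log n$. For large $n$, (20) is then at most $0.3$, and (18) gives $R\ge c\,n^{c/\psi}\sqrt n$. If $\kappa<1$, the same bound follows from $R\ge G\ge c\sqrt n$. ■

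## 4 Comparison of the three types of schemes

Table 1 collects the results. In its last three columns, $G_0$ is the normal-noise level of the row.

| Type | $G_0$ | Lower bound on $R/G_0$ | $k$ that gives $R\le CG_0$ | Order of $k$ needed |
|---|---|---|---|---|
| Fixed | $n\sigma D_2$ | $c(\sqrt n/k)^{1/3}$ | $3\lceil\sqrt n\rceil+5$ | $\sqrt n$ |
| Randomized | $\sqrt n\,\sigma D_2$ | $c\,n^{c/k}$ | $\lceil16\log n\rceil+8$ | $\log n$ |
| Sequential | $\sqrt n\,\sigma D_2$ | $c\,n^{c(2/3)^k}$ | $O(\log\log n)$ | $\log\log n$ |

Table 1: Equivariant schemes for functions with a Lipschitz gradient. The lower bounds hold for $1\le k\le c_0n$, and in this range every scheme of the given type has $G\ge cG_0$.

**Theorem 6** *There is an absolute constant $K_0$ with the following property. Fix $K\ge K_0$, and let $k^*$ be the smallest $k$ for which an equivariant scheme of a given type attains $R\le KG_0$ in model (1) over $\mathcal F$. As $n\to\infty$,*
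$$k^*=\Theta(\sqrt n),\qquad k^*=\Theta(\log n),\qquad k^*=\Theta(\log\log n)$$
*for fixed, randomized and sequential schemes, respectively. The implied constants depend only on $K$.*

**Proof.** Theorems 1, 2 and 3 give the upper bounds. For $k\ge1$, solving the inequalities of Theorems 4 and 5 for $k$ gives, respectively,
$$k\ge c\sqrt n/K^3,\qquad k\ge c\log n/\log K,\qquad k\ge\log_{3/2}\log n-C_K,$$
where $C_K$ depends only on $K$. A scheme with $k=0$ becomes one with $k=1$ by adding an unused evaluation, so it is excluded as well for large $n$. ■

Making $R$ merely finite is much cheaper than making it small.

**Theorem 7** *An equivariant fixed scheme with $R<\infty$ exists if and only if $k\ge2$.*

**Proof.** Take $n+3$ points of which any $n+1$ are affinely independent. Choose an index $i$ and an affine function $\hat\ell$ that minimize $\sum_{t\ne i}(y_t-\hat\ell(x_t))^2$, breaking ties by the smallest $i$. Output $\nabla\hat\ell$. This scheme is equivariant.

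Let $\ell_0$ be the first-order Taylor polynomial of $f$ at the origin, and put $\eta_t=y_t-\ell_0(x_t)$. For every $j$,
$$\sum_{t\ne i,j}(\hat\ell-\ell_0)(x_t)^2\le4\sum_{t\ne j}\eta_t^2.$$
The left side involves at least $n+1$ points in general position, so it is at least a design-dependent positive multiple of err. The differences $\eta_t-\varepsilon_t$ are bounded uniformly over $\mathcal F$. Choosing $j$ to maximize $|\varepsilon_j|$ and applying (3) gives $R<\infty$. Additional spare evaluations may be ignored.

If $k\le1$, some nonconstant affine $\ell$ vanishes at all points except possibly $x_1$ and $x_2$. For large $M$, give each of the errors $\pm M\ell(x_1)$ and $\pm M\ell(x_2)$ probability $\delta/M^2$, and put the remaining mass at zero. This law is admissible for a small $\delta>0$ independent of $M$.

The data $M\ell(x_1)e_1$ then have probability at least $\delta/(2M^2)$, both under $f=0$ and under $f=M\ell$. For one of these functions, the estimate is off by at least $M\|\nabla\ell\|/2$. Letting $M\to\infty$ gives $R=\infty$. ■

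The constructions also apply to central differencing. Suppose that the Hessian of $f$ is Lipschitz with constant $D_3$ in operator norm. Use the probes
$$Y(u)=\tfrac12\big(g(hUu)-g(-hUu)\big),$$
which need no intercept. Their lack of fit is odd in $u$, is bounded by $D_3h^3/6$, and is Lipschitz with constant $D_3h^3/2$. Taking $h^3=\sigma/D_3$ in the fixed case and $h^3=\sqrt n\,\sigma/D_3$ otherwise, the proofs of Section 2 apply unchanged.

This gives $R\le Cn\sigma^{4/3}D_3^{2/3}$ with $2n+O(\sqrt n)$ fixed evaluations. It gives $R\le Cn^{2/3}\sigma^{4/3}D_3^{2/3}$ with $2n+O(\log n)$ randomized or $2n+O(\log\log n)$ sequential evaluations. We do not prove lower bounds for this class.

## 5 Conclusions

The fourth moment in the variance formulas of [2] can be removed without replicating the design. For functions with a Lipschitz gradient and i.i.d. centered errors of bounded variance, a few checks and the correction of a single entry are enough. They keep the mean and the standard deviation of the squared error at the order of the best mean squared error under normal noise. Among equivariant schemes, the number of checks needed has exact order $\sqrt n$, $\log n$ or $\log\log n$, according to whether the design is fixed, randomized or sequential.

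These results determine orders of magnitude, and we have not optimized the constants. The exact dependence of $R$ on $k$ below the thresholds remains open, as does the sequential threshold for schemes that are not equivariant.
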